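\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,algorithm,algpseudocode,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pois}{\mathsf{Pois}}
\newcommand{\Normal}{\mathsf{N}}
\newcommand{\Db}{\overline{\Delta}}
\newcommand{\Lb}{\overline{\Lambda}}
\newcommand{\ab}{\overline{a}}
\newcommand{\eps}{\epsilon}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Prw}{P_{\mathrm{RWM}}}
\newcommand{\amh}{\alpha_{\mathrm{MH}}}

\title{\bf Metropolis--Hastings with Tilted Subsampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact subsampling versions of the Metropolis--Hastings algorithm evaluate a number of likelihood terms proportional to a bound on the error of their control variates. The bounds of Prado, Nemeth and Sherlock (2024) allow for every observation being aligned with the proposed jump, which is rare in high dimensions. We give an exact, reversible algorithm that pays only for the typical alignment. Its transition density is everywhere at least a prescribed fraction, arbitrarily close to one, of that of the full-data random-walk Metropolis algorithm. For regression with $n$ observations, $d$ covariates of unit size and the usual posterior concentration, the mean batch size falls from order $d^{3/2}$ to $d$ with first-order control variates, and from $d^{5/2}/\sqrt n$ to $d/\sqrt n+d^2/n$ with second-order control variates. Each member of the batch costs $\cO(d\log d)$ operations. We also improve the bounds for models without a linear predictor. Among memoryless reversible algorithms with the same guarantee, our batch size is of optimal order for every data set when it is bounded, and in the worst case otherwise.
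\end{abstract}

\section{Introduction}

One iteration of the Metropolis--Hastings (MH) algorithm evaluates all $n$ terms of the likelihood. Exact subsampling algorithms evaluate a small random batch of terms and still leave the posterior invariant \citep{cornish,zhang,prado}. To do so they need a bound on what each unseen term could have contributed, and the sum of these bounds sets the batch size.

The MH-SS algorithm of \citet{prado} uses Taylor control variates of order $k\in\{1,2\}$. The main theorem of that paper (Theorem 2, refined for regression in its Corollary 2) bounds the remainders and gains a factor of at least $d^{1/2}$ on \citet{cornish}, where $d$ is the dimension of the parameter. The authors point out that their bounds remain loose, because most covariate vectors are nearly orthogonal to the jump and to the current state. They remark in their Appendix F that they cannot exploit this without work of order $n$ per iteration.

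We show that it can be exploited, exactly and for any covariates. Write $B_{\mathrm{SS}}$ for the mean batch size of MH-SS with a random-walk proposal. Our algorithm has mean batch size $\cO(R+R^2)$, where
\[
R\asymp B_{\mathrm{SS}}/d^{(k+1)/2}\ \text{ for regression models},\qquad
R\asymp B_{\mathrm{SS}}/d^{1/2}\ \text{ for general smooth models}.
\]
With second-order control variates and covariates of unit size, the batch is bounded once $n\gtrsim d^2$, whereas MH-SS needs $n\gtrsim d^5$. Moreover, the spectral gap is provably at least $1-3\eps$ times that of the full-data random-walk Metropolis (RWM) algorithm, for an $\eps$ chosen by the user. For MH-SS the closeness to the RWM rests on a heuristic argument and on experiments. Finally, we prove that the term $R$ is necessary for every data set in which no single observation dominates, and that the term $R^2$ is necessary for some.

Two devices are responsible. The first clips the remainders at their typical size and restores detailed balance by \emph{adding} moves, along directions given by sampled observations. The second performs Poisson thinning by a squared inner product, exactly, while inspecting only $\cO(\log d)$ entries of a typical covariate vector.

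Section \ref{sec.alg} defines the algorithm and proves that it is exact. Section \ref{sec.existing} compares it with earlier work. Section \ref{sec.theory} states the results on efficiency, cost and optimality, which are proved in Appendix \ref{app}. Section \ref{sec.disc} describes what remains open.

\section{Metropolis--Hastings with tilted subsampling}
\label{sec.alg}

The target is $\pi(\theta)\propto p(\theta)\exp\{\sum_{i=1}^n\ell_i(\theta)\}$ on $\R^d$, $d\ge2$, where $p$ is the prior density. The RWM proposes $\theta'\sim\Normal(\theta,\lambda^2V/d)$, and the control variates are expansions about a point $\widehat\theta$. We make an affine change of variables so that $\widehat\theta=0$ and $V=I$, and write
\[
u=\theta'-\theta=\sigma z,\qquad \sigma=\lambda/\sqrt d .
\]
Let $\mathsf n(z)$ be the $\Normal(0,I)$ density, $q(\theta'|\theta)$ the proposal density and $\Prw$ the RWM kernel, whose acceptance probability is $\amh=1\wedge\{\pi(\theta')/\pi(\theta)\}$.

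Let $\widehat\ell_i$ be the Taylor polynomial of $\ell_i$ of degree $k$ at $0$, and let $E_i=\ell_i-\widehat\ell_i$. Define
\[
\Delta_i=E_i(\theta)-E_i(\theta'),\qquad
\varrho=\frac{p(\theta')}{p(\theta)}\exp\Big[\sum_{i=1}^n\{\widehat\ell_i(\theta')-\widehat\ell_i(\theta)\}\Big].
\]
Then $\pi(\theta')/\pi(\theta)=\varrho\exp(-\sum_i\Delta_i)$, and $\varrho$ is available from precomputed summaries.

MH-SS needs a bound on $|\Delta_i|$ that is known before observation $i$ is seen. We ask instead for numbers $a_i(\theta)>0$, unit vectors $e_i(\theta)$ and functions $f_i(\theta,\theta')=f_i(\theta',\theta)\ge0$ such that
\begin{equation}
\label{eq.env}
|\Delta_i|\le a_i(\theta)|Z_i|+f_i(\theta,\theta'),\qquad\text{where } Z_i=e_i(\theta)^\top z .
\end{equation}
Section \ref{sec.bounds} supplies these. Under the RWM proposal $Z_i$ is standard normal, whereas its Cauchy--Schwarz bound $\|z\|$ is about $\sqrt d$.

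Fix $\eps\in(0,1/8]$. The following quantities are symmetric in $(\theta,\theta')$:
\begin{gather*}
\ab_i=a_i(\theta)+a_i(\theta'),\qquad \Lambda=\sum_{i=1}^n(\ab_i+f_i),\qquad T=1+\Lambda/\eps^2,\\
b_i=T(\ab_i+f_i),\qquad D_i=(|\Delta_i|-f_i)_+,\qquad Y_i=\frac{D_i^2}{T\ab_i}.
\end{gather*}
We use $b_i$ as if it were a bound on $|\Delta_i|$, although it need not be one. Let $\Db_i=\max\{-b_i,\min(b_i,\Delta_i)\}$ be the clipped remainder, and set
\begin{equation}
\label{eq.phi}
\phi_i=b_i+\min(0,\Db_i),\qquad \phi_i'=b_i-\max(0,\Db_i),\qquad
w_i=(\Db_i-\Delta_i)_++\frac{3Y_i}{4\eps}.
\end{equation}
The functions $\phi_i$ and $\phi_i'$ are the optimal choice of \citet[Theorem 1]{prado}, applied to $\Db_i$. We shall multiply the proposal density by $e^W$, where $W=\sum_iw_i$, without ever computing $W$. The first term of $w_i$ undoes the clipping. The second compensates for the noise in the accept--reject step.

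\subsection{The MH-TS algorithm}

Algorithm \ref{alg} gives one iteration of Metropolis--Hastings with tilted subsampling (MH-TS). We use the convention $(-1)!!=1$.

\begin{algorithm}[H]
\caption{One iteration of MH-TS from $\theta$}
\label{alg}
\begin{algorithmic}[1]
\State Set $A=\sum_ia_i(\theta)$ and $t=\eps A/(\eps^2+A)$. For $j=0,1,\dots$, take $K=j$ with probability $\sqrt{1-2\eps}\,(2j-1)!!\,t^j/j!$. With the remaining probability, stay at $\theta$.
\State If $K=0$, draw $z\sim\Normal(0,I)$. Otherwise draw $i_1,\dots,i_K$ independently with probabilities $p_i=a_i(\theta)/A$, pick $l$ uniformly from $\{1,\dots,K\}$, and draw $z$ from the density $\mathsf n(z)Z_{i_l}^{2K}/(2K-1)!!$.
\State Set $\theta'=\theta+\sigma z$. If $K\ge1$, continue with probability
\[
\prod_{l=1}^K\frac{w_{i_l}}{t\,p_{i_l}}\Bigg/\frac1K\sum_{l=1}^KZ_{i_l}^{2K},
\]
and otherwise stay at $\theta$.
\State Generate a list in which the indices $i$ occur independent $\Pois(b_i)$ numbers of times. Retain each occurrence of $i$ with probability $\phi_i/b_i$, and let $S_i$ be the number retained.
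\State Move to $\theta'$ with probability $1\wedge\varrho\prod_{i:S_i>0}(\phi_i'/\phi_i)^{S_i}$, and otherwise stay at $\theta$.
\end{algorithmic}
\end{algorithm}

The tilted vector in Step 2 is a standard normal vector whose component along $e_{i_l}(\theta)$ is replaced by a $\chi_{2K+1}$ variable with a random sign. The \emph{batch size} $B$ is $K$ plus the length of the list in Step 4, with steps that are not reached counting zero. No other likelihood terms are evaluated.

Let $\mu$ and $\mu'$ be the mass functions of $\bigotimes_i\Pois(\phi_i)$ and $\bigotimes_i\Pois(\phi'_i)$, and put
\[
\overline\varrho=\varrho\exp\Big(-\sum_i\Db_i\Big),\qquad
\overline\alpha(\theta,\theta')=\sum_s\min\{\mu(s),\overline\varrho\,\mu'(s)\}.
\]

\begin{prop}
\label{prop.db}
Under \eqref{eq.env}, Algorithm \ref{alg} is well defined. Off the diagonal, its kernel has density
\begin{equation}
\label{eq.kernel}
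\sqrt{1-2\eps}\;q(\theta'|\theta)\,e^{W}\,\overline\alpha(\theta,\theta'),
\end{equation}
and it satisfies detailed balance with respect to $\pi$.
\end{prop}

\begin{proof}
Since $T\ge1$, we have $(\Db_i-\Delta_i)_+\le(|\Delta_i|-b_i)_+\le(D_i-T\ab_i)_+\le Y_i/4$. Also $D_i\le a_i(\theta)|Z_i|$ and $\Lambda\ge A$. Hence
\begin{equation}
\label{eq.w}
0\le w_i\le\frac{Y_i}{\eps}\le\frac{a_i(\theta)Z_i^2}{\eps(1+A/\eps^2)}=t\,p_iZ_i^2,
\qquad t\le\min(\eps,A/\eps).
\end{equation}
The probabilities in Step 1 sum to $\sqrt{1-2\eps}/\sqrt{1-2t}\le1$. The ratio in Step 3 is at most one, by \eqref{eq.w} and the inequality of arithmetic and geometric means.

Given $K=j\ge1$ and the indices, $z$ has density $\mathsf n(z)\,j^{-1}\sum_lZ_{i_l}^{2j}/(2j-1)!!$. So the density of $z$ on the event that Step 4 is reached is
\begin{equation}
\label{eq.tilt}
\sqrt{1-2\eps}\;\mathsf n(z)\sum_{j\ge0}\frac1{j!}\sum_{i_1,\dots,i_j}\prod_{l=1}^jw_{i_l}=\sqrt{1-2\eps}\;\mathsf n(z)e^W .
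\end{equation}
Step 4 produces $S\sim\mu$. As $\phi_i-\phi_i'=\Db_i$, the ratio in Step 5 equals $\overline\varrho\,\mu'(S)/\mu(S)$. The move is therefore accepted with probability $\overline\alpha$, which proves \eqref{eq.kernel}.

Exchanging $\theta$ and $\theta'$ changes the signs of $\Delta_i$ and $\Db_i$, exchanges $\mu$ and $\mu'$, and inverts $\overline\varrho$. Thus
\[
\overline\alpha(\theta,\theta')=\overline\varrho\;\overline\alpha(\theta',\theta),\qquad
W(\theta,\theta')-W(\theta',\theta)=\sum_i(\Db_i-\Delta_i).
\]
The density of the move is therefore $\varrho\exp(-\sum_i\Delta_i)=\pi(\theta')/\pi(\theta)$ times that of its reverse.
\end{proof}

\section{Existing exact subsampling MH algorithms}
\label{sec.existing}

\subsection{Scalable Metropolis--Hastings and MH-SS}

\citet{cornish} and \citet{prado} assume $|\Delta_i|\le c_iM(\theta,\theta')$. They draw a $\Pois(CM)$ number of indices, where $C=\sum_ic_i$, from a fixed alias table \citep{kronmal}. The product form makes this fast, but it forces $M$ to cover the least favourable direction. In each bound of this form in \citet{prado}, $M$ is at least a constant multiple of $\|u\|\,\|\theta\|^k$. Their Lemma 1 improves the constant and leaves the order unchanged.

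\subsection{TunaMH}

\citet{zhang} raise the mean batch size to $CM+\chi C^2M^2$ and obtain a spectral gap within a factor, depending only on $\chi$, of that of MH. \citet{yuan} sharpen this comparison using the overlap of $\mu$ and $\mu'$, and also let a subsample guide the proposal through a gradient estimate. Our factor $T$ and our use of the overlap come from these two papers. \citet{zhang} further show that order $CM+C^2M^2$ is necessary for accept--reject rules that are given only the bounds $c_iM$. MH-TS is outside that class, and for general smooth models it reduces the two terms by factors of $d^{1/2}$ and $d$.

\subsection{Related simulation techniques}

Gaussian concentration is used to truncate unbiased estimators in the samplers of \citet{gopi} and \citet{chen}, at the price of a small error in total variation. Our correction of the clipping uses the balancing function $x\mapsto\max(1,x)$ considered by \citet{zanella}. Steps 2 and 3 are in the spirit of the union sampling of \citet{karp}. A recent preprint on exact Gaussian tilting \citep{tilting} also places one specially drawn record among independent ones.

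Indices can be drawn exactly in proportion to $(x_i^\top v)^2$ from a tree of Gram matrices, in $\cO(d^2\log n)$ operations each \citep{bharadwaj}, or approximately from sketches \citep{mahabadi}. Lemma \ref{lem.coin} below is exact and needs neither structure. It builds on the estimation of inner products from sampled coordinates \citep{clarkson}, the gate-by-gate sampling of \citet{bravyi}, and the doubling of samples in Bernoulli factories \citep{nacu}.

\section{Theoretical results}
\label{sec.theory}

We first compare MH-TS with the RWM, then construct the bounds \eqref{eq.env}, and then give the resulting cost together with lower bounds. All proofs are in Appendix \ref{app}.

\subsection{Efficiency relative to the full-data algorithm}

Let $\Lb(\theta)=\{\int\Lambda(\theta,\theta+\sigma z)^4\,\mathsf n(z)\,dz\}^{1/4}$. We write $P\succeq\kappa P'$ if $P(\theta,\cdot)\ge\kappa P'(\theta,\cdot)$ away from $\theta$, for every $\theta$.

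\begin{theorem}
\label{thm.eff}
Under \eqref{eq.env}, the kernel $P$ of MH-TS satisfies $P\succeq(1-3\eps)\Prw$, and for every $\theta$,
\[
\E[B\mid\theta]\le2\left\{\frac{\Lb(\theta)}{\eps}+\frac{\Lb(\theta)^2}{\eps^2}\right\}.
\]
\end{theorem}

No assumption on the posterior is made. The kernel $P$ dominates the lazy kernel $(1-3\eps)\Prw+3\eps I$ off the diagonal. For reversible kernels, such domination orders Dirichlet forms and asymptotic variances \citep{tierney}, which gives the following.

\begin{corollary}
The right spectral gap of MH-TS is at least $1-3\eps$ times that of the RWM. For $g\in L^2(\pi)$, the asymptotic variances satisfy
\[
\mathsf v(g,P)\le\frac{\mathsf v(g,\Prw)+3\eps\,\mathsf{Var}_\pi(g)}{1-3\eps}.
\]
\end{corollary}

The RWM dominates every reversible accept--reject rule with the same proposal. Both comparisons therefore remain true with MH-SS in place of the RWM.

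\subsection{Bounds on the remainder terms}
\label{sec.bounds}

We treat the two classes of models covered by Theorem 2 and Corollary 2 of \citet{prado}. Terms with $c_i=0$ have no remainder and are left out of the sampling. Throughout, $C=\sum_ic_i$.
\begin{itemize}
\item[(G)] \emph{General models.} The derivative $\nabla^k\ell_i$ is $c_i$-Lipschitz in operator norm.
\item[(R)] \emph{Regression models.} Here $\ell_i(\theta)=h_i(x_i^\top\theta)$ and $h_i^{(k)}$ is $L_i$-Lipschitz. We set $c_i=L_i\|x_i\|^{k+1}$ and $e_i=x_i/\|x_i\|$.
\end{itemize}
\citet{prado} give values of $L_i$ for logistic, probit, Student-$t$ and a form of Poisson regression.

\subsubsection{Directional bounds}

\begin{lemma}
\label{lem.env}
In case (G), \eqref{eq.env} holds with $e_i(\theta)$ the direction of $\nabla E_i(\theta)$, chosen arbitrarily if this vanishes, and
\[
a_i(\theta)=\sigma c_i(1+\|\theta\|^k),\qquad f_i=\tfrac12c_i\|u\|^2\max(\|\theta\|,\|\theta'\|)^{k-1}.
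\]
In case (R), it holds with $e_i(\theta)=e_i$ and
\[
a_i(\theta)=\sigma c_i\{1+(e_i^\top\theta)^2\},\qquad f_i=c_i\|u\|(e_i^\top u)^2 .
\]
\end{lemma}

In case (G) all the sampling weights are proportional to $c_i$, so one alias table suffices. Step 2 then needs the gradient of one likelihood term.

\subsubsection{Regression models: thinning without computing inner products}

In case (R) the weights depend on inner products. Their sums are cheap: we rotate the coordinates so that $Q(v)=\sum_ic_i(e_i^\top v)^2$ is diagonal, after which $A$ and $\Lambda$ cost $\cO(d)$ operations. Sampling is harder. Rejection sampling from the weights $c_i$ takes about $d$ trials per index, and computing an inner product at each trial would cost $d^2$ in all. The next lemma makes a typical trial almost free. We count arithmetic operations, evaluations of $h_i$ and draws from standard univariate distributions at unit cost.

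\begin{lemma}
\label{lem.coin}
Let $\beta\in\{2,3\}$, and suppose that an alias table for the squared entries of each $e_i$ has been stored. For any unit vector $v$, after a random preparation costing $\cO(d)$ operations, one can toss independent coins for any indices $i$ with success probabilities exactly $|e_i^\top v|^\beta/8$. This holds conditionally on the preparation. Averaged over the preparation, the expected cost of a toss is $\cO(\log d+d\,|e_i^\top v|^\beta)$.
\end{lemma}

For $\tau>0$ and $v\neq0$, draw $\Pois(8\tau C\|v\|^\beta)$ indices with probabilities $c_i/C$ and keep those whose coin for $v/\|v\|$ succeeds. This gives independent $\Pois(\tau c_i|e_i^\top v|^\beta)$ counts at an expected cost of
\begin{equation}
\label{eq.thin}
\cO\Big(d+\tau C\|v\|^\beta\log d+d\sum_i\tau c_i|e_i^\top v|^\beta\Big).
\end{equation}
Given $\widehat\theta$ and $V$, the whole set-up takes $\cO(nd^2+d^3)$ operations, the same order as forming and factorising the Hessian, and $\cO(nd+d^2)$ memory.

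\subsection{Computational cost}

To average over $\theta$ we need the posterior to be on the scale of the proposal covariance. Let $\mathcal E$ consist of some orthonormal basis of $\R^d$ and, in case (R), the vectors $e_1,\dots,e_n$.

\begin{assumption}
\label{ass}
There are positive constants $M_0,\alpha_0,\rho_0$ such that:
(i) $\E_\pi(e^\top\theta)^4\le M_0^4$ for all $e\in\mathcal E$;
(ii) the stationary acceptance rate of the RWM is at least $\alpha_0$, and $\pi(|e^\top\theta|\le\rho_0)\le\alpha_0/4$ for all $e\in\mathcal E$.
\end{assumption}

The Bernstein--von Mises limit $\pi=\Normal(0,I)$ satisfies this in every dimension. Its acceptance rate is $\E[2\Phi(-\sigma\|z\|/2)]\ge2\Phi(-\lambda/2)$, by Jensen's inequality. From now on, implied constants depend only on $\lambda,M_0,\alpha_0,\rho_0$. Define
\[
R=\frac{Cm^k}{\sqrt d},\qquad\text{where } m=\sqrt d\text{ in case (G) and } m=1\text{ in case (R)}.
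\]
As in \citet{prado}, we measure the batch size $B_{\mathrm{SS}}$ of MH-SS by the stationary mean of the sum of its bounds, before screening and truncation at $n$. The following is our main result.

\begin{theorem}
\label{thm.cost}
Run MH-TS with the bounds of Lemma \ref{lem.env}, so that it is $\pi$-reversible and $P\succeq(1-3\eps)\Prw$. Under Assumption \ref{ass}(i), at stationarity,
\[
\E B=\cO\big(R/\eps+R^2/\eps^2\big).
\]
In case (R), apart from one evaluation of $\varrho$, the expected number of operations per iteration is
\[
\cO\big(d+(R/\eps+R^2/\eps^2)\,d\log d\big).
\]
Under Assumption \ref{ass}, MH-SS in the same coordinates has $B_{\mathrm{SS}}=\Theta(Cd^{k/2})$. This is $\Theta(d^{1/2}R)$ in case (G) and $\Theta(d^{(k+1)/2}R)$ in case (R).
\end{theorem}

For fixed $\eps$, the batch in a regression model is thus smaller by a factor of at least order $d^{(k+1)/2}/(1+R)$. MH-SS spends at least order $d$ operations on each member of its batch, so the work on the data falls by the same factor divided by $\log d$. If $V$ is well conditioned, the order of $B_{\mathrm{SS}}$ is the same in the original coordinates.

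Table \ref{tab} gives two scalings. The first arises when the original covariates have entries of order one and $V\asymp I/n$. It is the natural one when the likelihood supplies the posterior precision, since the Hessian must then have trace of order $d$ in our coordinates. The second is the normalisation in Appendix C of \citet{prado}, and reproduces the batch sizes reported there.

\begin{table}[H]
\centering
\caption{Order of the mean batch size for regression models with $L_i\asymp1$ and fixed $\eps$. Norms are in the coordinates where $V=I$. The last column is an upper bound.}
\label{tab}
\begin{tabular}{cccc}
\toprule
Scaling & $k$ & MH-SS & MH-TS\\
\midrule
$\|x_i\|^2\asymp d/n$ & 1 & $d^{3/2}$ & $d$\\
 & 2 & $d^{5/2}/\sqrt n$ & $d/\sqrt n+d^2/n$\\
\midrule
$\|x_i\|^2\asymp 1/n$ & 1 & $d^{1/2}$ & $d^{-1/2}$\\
 & 2 & $d/\sqrt n$ & $1/\sqrt{dn}$\\
\bottomrule
\end{tabular}
\end{table}

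\subsection{Optimality of the batch size}

Fix the prior, the polynomials $\widehat\ell_i$, the constants $c_i$ and, in case (R), the vectors $e_i$. Call remainders $E_1,\dots,E_n$ \emph{admissible} if they are consistent with these and with (G) or (R), as appropriate. An \emph{exact subsampling algorithm} is a randomised procedure that knows the fixed quantities and the current state, reads $B$ adaptively chosen functions $E_i$ in full, and returns the next state. It keeps no other information between iterations. Its kernel must satisfy detailed balance with respect to $p\exp(\sum_i\ell_i)$, integrable or not, for all admissible remainders. The class contains MH-SS and MH-TS, and places no restriction on how moves are proposed.

\begin{theorem}
\label{thm.lower}
Let $\kappa\in(0,1]$. The following hold in both cases (G) and (R).
\begin{enumerate}
\item Take any model satisfying Assumption \ref{ass}(ii) and $\max_ic_im^k\le\sqrt d$. An exact subsampling algorithm with $P\succeq\kappa\Prw$ on this model has $\E B\ge c\kappa R$ on this model at stationarity. The constant $c>0$ depends only on $\lambda,\alpha_0,\rho_0$.
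\item For any $d$, any $R\ge1$ and all large even $n$, the fixed quantities can be chosen to have this value of $R$ and the following property. An exact subsampling algorithm that guarantees $P\succeq\kappa\Prw$ has $\E B\ge c'R^2$ at stationarity, for some admissible remainders with $\pi=\Normal(0,I)$. The constant $c'>0$ depends only on $\lambda$ and $\kappa$.
\end{enumerate}
\end{theorem}

The condition on $\max_ic_i$ says that no observation contributes more than one to $R$, and it is automatic if $R\le1$. In the first scaling of Table \ref{tab}, with $k=2$ and $n\gtrsim d^2$, the order $d/\sqrt n$ is therefore optimal for each data set satisfying Assumption \ref{ass}.

\subsection{Other proposals}

The tilting uses the Gaussian random walk, but Lemma \ref{lem.coin} applies to any proposal.

\begin{prop}
\label{prop.other}
In case (R), let $q$ be any proposal density, and include the factor $q(\theta|\theta')/q(\theta'|\theta)$ in $\varrho$ and in the MH ratio. Fix $\sigma>0$ and $T\ge1$, write $z=(\theta'-\theta)/\sigma$, and redefine
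\[
b_i=T\sigma c_i\big(|e_i^\top\theta|^{k+1}+|e_i^\top\theta'|^{k+1}+|e_i^\top z|^{k+1}\big),\qquad b=\sum_ib_i .
\]
Proposing from $q$ and applying Steps 4 and 5 gives a $\pi$-reversible chain. Given $(\theta,\theta')$, its mean batch size is $b$, it accepts with probability at least $(1-\sqrt b/T)\amh$, and, apart from $\varrho$, the two steps have expected cost
\[
\cO\big(d+db+T\sigma C\max(\|\theta\|,\|\theta'\|,\|z\|)^{k+1}\log d\big).
\]
\end{prop}

For example, take $k=2$, $\sigma=T=1$ and the independence proposal $\Normal(0,I)$. Under Assumption \ref{ass}, the mean batch size is $\cO(C)$, against $\Theta(Cd^{3/2})$ for MH-SS. The work on the data falls by a factor of order $d/\log d$, and the acceptance rate is within $\cO(\sqrt C)$ of the full-data rate. In the first scaling of Table \ref{tab}, $C\asymp d^{3/2}/\sqrt n$.

\section{Discussion}
\label{sec.disc}

The batch size of an exact subsampling algorithm can be governed by the typical size of the remainders. Rare alignments with the jump can be corrected by adding moves, and rare alignments with the current state can be detected from a few entries of each covariate vector.

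The results have three limits. First, the term $R^2$ is shown to be necessary only in the worst case. For well-spread covariates and $k=1$, the optimal batch size in the first scaling of Table \ref{tab} lies between $d^{1/2}$ and $d$, and we have not determined it. Second, Theorem \ref{thm.lower} counts likelihood terms. For each member of the batch, our thinning also inspects a few entries of about $d$ other covariate vectors. This work is included in the operation count of Theorem \ref{thm.cost}, and we do not know whether its factor $\log d$ is needed. The lower bounds also leave out non-reversible algorithms, algorithms with memory, and algorithms tailored to one likelihood. Third, we have run no experiments, so the dimension at which MH-TS overtakes MH-SS in practice is not known.

\begin{thebibliography}{99}
\bibitem[arXiv:2612.35381(2026)]{tilting} arXiv:2612.35381 (2026). The dimension-free query complexity of exact Gaussian tilting. Preprint.
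\bibitem[Bharadwaj et al.(2023)]{bharadwaj} Bharadwaj, V., Malik, O. A., Murray, R., Grigori, L., Bulu\c{c}, A. and Demmel, J. (2023). Fast exact leverage score sampling from Khatri--Rao products with applications to tensor decomposition. arXiv:2301.12584.
\bibitem[Bravyi et al.(2022)]{bravyi} Bravyi, S., Gosset, D. and Liu, Y. (2022). How to simulate quantum measurement without computing marginals. \emph{Physical Review Letters}, 128, 220503.
\bibitem[Chen et al.(2026)]{chen} Chen, F., Chewi, S., Daskalakis, C. and Rakhlin, A. (2026). High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.
\bibitem[Clarkson et al.(2012)]{clarkson} Clarkson, K. L., Hazan, E. and Woodruff, D. P. (2012). Sublinear optimization for machine learning. \emph{Journal of the ACM}, 59(5).
\bibitem[Cornish et al.(2019)]{cornish} Cornish, R., Vanetti, P., Bouchard-C\^ot\'e, A., Deligiannidis, G. and Doucet, A. (2019). Scalable Metropolis--Hastings for exact Bayesian inference with large datasets. \emph{ICML}. arXiv:1901.09881.
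\bibitem[Gopi et al.(2022)]{gopi} Gopi, S., Lee, Y. T. and Liu, D. (2022). Private convex optimization via exponential mechanism. \emph{COLT}, 1948--1989.
\bibitem[Karp et al.(1989)]{karp} Karp, R. M., Luby, M. and Madras, N. (1989). Monte-Carlo approximation algorithms for enumeration problems. \emph{Journal of Algorithms}, 10, 429--448.
\bibitem[Kronmal and Peterson(1979)]{kronmal} Kronmal, R. A. and Peterson, A. V. (1979). On the alias method for generating random variables from a discrete distribution. \emph{The American Statistician}, 33, 214--218.
\bibitem[Mahabadi et al.(2022)]{mahabadi} Mahabadi, S., Woodruff, D. P. and Zhou, S. (2022). Adaptive sketches for robust regression with importance sampling. arXiv:2207.07822.
\bibitem[Nacu and Peres(2005)]{nacu} Nacu, \c{S}. and Peres, Y. (2005). Fast simulation of new coins from old. \emph{Annals of Applied Probability}, 15, 93--115.
\bibitem[Nesterov(2008)]{nesterov} Nesterov, Y. (2008). Accelerating the cubic regularization of Newton's method on convex problems. \emph{Mathematical Programming}, 112, 159--181.
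\bibitem[Prado et al.(2024)]{prado} Prado, E., Nemeth, C. and Sherlock, C. (2024). Metropolis--Hastings with scalable subsampling. arXiv:2407.19602.
\bibitem[Tierney(1998)]{tierney} Tierney, L. (1998). A note on Metropolis--Hastings kernels for general state spaces. \emph{Annals of Applied Probability}, 8, 1--9.
\bibitem[Yuan and Wang(2024)]{yuan} Yuan, W. and Wang, G. (2024). Markov chain Monte Carlo without evaluating the target: an auxiliary variable approach. arXiv:2406.05242.
\bibitem[Zanella(2020)]{zanella} Zanella, G. (2020). Informed proposals for local MCMC in discrete spaces. \emph{Journal of the American Statistical Association}, 115, 852--865.
\bibitem[Zhang et al.(2020)]{zhang} Zhang, R., Cooper, A. F. and De Sa, C. (2020). Asymptotically optimal exact minibatch Metropolis--Hastings. \emph{NeurIPS}. arXiv:2006.11677.
\end{thebibliography}

\appendix
\section{Proofs of theoretical results}
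\label{app}

\subsection{Proof of Theorem \ref{thm.eff}}

\underline{Comparison with the RWM.} Let $O=\sum_s\min\{\mu(s),\mu'(s)\}$ and $H=\sum_i(\sqrt{\phi_i}-\sqrt{\phi_i'})^2$. Direct summation gives $\sum_s\sqrt{\mu(s)\mu'(s)}=e^{-H/2}$. By the Cauchy--Schwarz inequality, $e^{-H}\le O(2-O)=1-(1-O)^2$. Therefore
\begin{equation}
\label{eq.overlap}
1-O\le\sqrt H\qquad\text{and}\qquad O\ge\frac{e^{-H}}{1+\sqrt H}\ge e^{-H-\sqrt H}.
\end{equation}
We have $\max(\phi_i,\phi_i')=b_i$ and $|\phi_i-\phi_i'|=|\Db_i|\le D_i+f_i$. With $Y=\sum_iY_i$, this gives
\begin{equation}
\label{eq.H}
H\le\sum_i\frac{\Db_i^2}{b_i}\le\frac1T\sum_i\frac{(D_i+f_i)^2}{\ab_i+f_i}\le\frac1T\sum_i\Big(\frac{D_i^2}{\ab_i}+f_i\Big)\le Y+\eps^2 .
\end{equation}
Since $\sqrt H\le\eps/2+H/(2\eps)$ and $1+1/(2\eps)\le3/(4\eps)$, it follows that
\[
H+\sqrt H\le\frac{3Y}{4\eps}+\eps+\eps^2 .
\]
Now $\overline\alpha\ge(1\wedge\overline\varrho)\,O$, and
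\[
\exp\Big\{\sum_i(\Db_i-\Delta_i)_+\Big\}(1\wedge\overline\varrho)\ \ge\ 1\wedge\Big[\overline\varrho\exp\Big\{\sum_i(\Db_i-\Delta_i)\Big\}\Big]=\amh .
\]
By \eqref{eq.phi}, then, $e^W\overline\alpha\ge e^{-\eps-\eps^2}\amh$. The first claim follows from \eqref{eq.kernel}, because
\[
\sqrt{1-2\eps}\,e^{-\eps-\eps^2}\ge(1-3\eps/2)(1-9\eps/8)\ge1-3\eps.
\]

\noindent\underline{Batch size.} The expected number of indices drawn in Step 2 is
\begin{equation}
\label{eq.K}
\sqrt{1-2\eps}\,\frac{t}{(1-2t)^{3/2}}\le\frac{t}{1-2t}\le\frac{4A}{3\eps}\le\frac{4\Lb}{3\eps}.
\end{equation}
Write $\|\cdot\|_r$ for the $L^r$ norm under $z\sim\Normal(0,I)$. By \eqref{eq.w} and Jensen's inequality, $e^{2W}\le\sum_ip_ie^{2tZ_i^2}$, so $\|e^W\|_2^2\le(1-4t)^{-1/2}\le\sqrt2$. By \eqref{eq.tilt}, any function $X(z)\ge0$ therefore satisfies
\begin{equation}
\label{eq.change}
\E[X;\ \text{Step 4 is reached}\mid\theta]\le2^{1/4}\|X\|_2 .
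\end{equation}
Take $X=\sum_ib_i=\Lambda+\Lambda^2/\eps^2$, for which $\|X\|_2\le\Lb+\Lb^2/\eps^2$. Adding \eqref{eq.K} and using $\eps\le1/8$ completes the proof. \qed

\subsection{Proof of Lemma \ref{lem.env}}

In case (G), Taylor's theorem gives $\|\nabla E_i(\theta)\|\le c_i\|\theta\|^k/k!$, so $|u^\top\nabla E_i(\theta)|\le a_i(\theta)|Z_i|$. On the segment from $\theta$ to $\theta'$, the gradient $\nabla E_i$ is Lipschitz with constant $c_i\max(\|\theta\|,\|\theta'\|)^{k-1}$. Hence $|E_i(\theta')-E_i(\theta)-u^\top\nabla E_i(\theta)|\le f_i$.

In case (R), $E_i$ is a function of $x=e_i^\top\theta$ whose derivative is at most $c_i|x|^k/k!$ in absolute value. Thus
\begin{equation}
\label{eq.reg}
|\Delta_i|\le c_i|e_i^\top u|\max(|e_i^\top\theta|,|e_i^\top\theta'|)^k/k! .
\end{equation}
For $k=1,2$ we have $|x|^k/k!\le(1+x^2)/2$, and also $(e_i^\top\theta')^2\le2(e_i^\top\theta)^2+2(e_i^\top u)^2$. So
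\[
|\Delta_i|\le c_i|e_i^\top u|\{\tfrac12+(e_i^\top\theta)^2+(e_i^\top u)^2\}\le a_i(\theta)|Z_i|+f_i.
\]
This proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem.coin}}

In this proof $e$ denotes the vector for which a coin is tossed, $e_j$ and $v_j$ denote coordinates, and $\omega=e^\top v$.

\medskip\noindent\underline{Preparation.} Let $N$ be the power of two with $2d\le N<4d$. Make $N$ slots, of which $n_j=\lceil dv_j^2\rceil$ carry the label $j$ and the rest are blank. This is possible because $\sum_jn_j\le2d$. Put the slots in uniformly random order and record the positions of each label. This does not involve $e$.

Give a slot labelled $j$ the value $y=Ne_jv_j/n_j$, and a blank slot the value $0$. Values are computed only when needed. Their mean is $\omega$, and their mean square is
\[
N\sum_{j:n_j>0}\frac{e_j^2v_j^2}{n_j}\le\frac Nd .
\]

\noindent\underline{The toss.} Let $F(x)=x^2$ if $\beta=2$ and $F(x)=|x|^3/(1+|x|)$ if $\beta=3$. In the second case $F''(x)=2-2(1+|x|)^{-3}\ge0$. In both cases $F$ is convex and $0\le F(x)\le\min(x^2,|x|^\beta)$. For a dyadic block $I$ of consecutive slots with mean value $\overline y_I$, put
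\[
\nu(I)=d\,|I|\,F(\overline y_I)/N^2 .
\]
If $I$ and $I'$ are the two halves of a dyadic block, convexity gives $\nu(I\cup I')\le\nu(I)+\nu(I')$. If $I$ is a single slot labelled $j$, then $n_j\nu(I)\le de_j^2v_j^2/n_j\le e_j^2$.

Draw $j$ with probability $e_j^2$, and fail if $n_j=0$. Otherwise choose uniformly a slot $I$ labelled $j$, and enter it with probability $n_j\nu(I)/e_j^2$. From a block $I$, sum the values in its sibling $I'$, and enter $I\cup I'$ with probability
\[
\frac{\nu(I\cup I')}{\nu(I)+\nu(I')}.
\]
Fail as soon as an entry is refused.

For any order of the slots, each single slot $I$ is entered with probability $\nu(I)$. A run enters at most one block of each size, so by induction the same formula holds for every dyadic block. In particular, the full list is entered with probability $(d/N)F(\omega)\ge|\omega|^\beta/8$. At that point $\omega$ is known, and one last rejection step reduces the success probability to exactly $|\omega|^\beta/8$.

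\medskip\noindent\underline{Cost.} Attempting to leave a block of size $r$ costs $\cO(r)$. Over the random order, the mean $\overline y_I$ of a block in a fixed position is that of a sample of size $r$ without replacement. So it has expectation $\omega$ and variance at most $N/(dr)$. Convexity gives
\[
F(\overline y_I)\le\tfrac12F(2\omega)+\tfrac12F\big(2(\overline y_I-\omega)\big)\le4|\omega|^\beta+2(\overline y_I-\omega)^2 .
\]
The probability of entering some block of size $r$ is therefore
\[
\frac dN\,\E F(\overline y_I)\le\frac{4d}{N}|\omega|^\beta+\frac2r .
\]
Multiplying by $r$ and summing over $r=1,2,4,\dots,N/2$ gives at most $4d|\omega|^\beta+2\log_2N$. \qed

\subsection{Proof of Theorem \ref{thm.cost}}

Assumption \ref{ass}(i) and Minkowski's inequality give $\E_\pi\|\theta\|^4\le M_0^4d^2$. Under $z\sim\Normal(0,I)$, every fixed moment of $\|u\|$ is $\cO(1)$.

\medskip\noindent\underline{Batch size.} By Theorem \ref{thm.eff}, it suffices to show that $\E_\pi\Lb^2=\cO(R^2)$. In case (G), Lemma \ref{lem.env} gives
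\[
\Lb(\theta)=\cO\big(C\{\sigma(1+\|\theta\|)^k+(1+\|\theta\|)^{k-1}\}\big),
\]
whose $L^2(\pi)$ norm is $\cO(Cd^{(k-1)/2})=\cO(R)$.

In case (R), $A=\sigma\{C+Q(\theta)\}$ and $Q(\theta')\le2Q(\theta)+2\sigma^2Q(z)$, so
\[
\Lambda\le3A+\sigma^3(2+\|z\|)Q(z).
\]
Minkowski's inequality gives $\|Q(z)\|_8=\cO(C)$. By H\"older's inequality,
\[
\Lb\le3A+\cO(\sigma^3\sqrt d\,C)=3A+\cO(R).
\]
The $L^2(\pi)$ norm of $A$ is at most $\sigma C(1+M_0^2)=\cO(R)$, again by Minkowski's inequality.

\medskip\noindent\underline{Operations in case (R).} Drawing $z$ and computing $A$ and $\Lambda$ cost $\cO(d)$, and processing each member of the batch costs $\cO(d)$. It remains to count the cost of generating the indices.

In Step 2, with probability $C/\{C+Q(\theta)\}$ we draw an index from the weights $c_i$. Otherwise we draw from these weights repeatedly until the coin of Lemma \ref{lem.coin}, with $\beta=2$ and $v=\theta/\|\theta\|$, succeeds. This yields the probabilities $p_i$. The second branch has probability $\sigma Q(\theta)/A$ and takes $8C\|\theta\|^2/Q(\theta)$ trials on average. Wald's identity, applied conditionally on the preparation, bounds the expected cost of one index by $\cO(d+\sigma C\|\theta\|^2A^{-1}\log d)$. By \eqref{eq.K}, the indices in Step 2 cost
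\[
\cO\big(\{dA+\sigma C\|\theta\|^2\log d\}/\eps\big),
\]
whose mean under $\pi$ is $\cO(\eps^{-1}R\,d\log d)$.

In Step 4,
\[
b_i=Tc_i\{2\sigma+\sigma(e_i^\top\theta)^2+\sigma(e_i^\top\theta')^2+\|u\|(e_i^\top u)^2\}.
\]
We superpose four Poisson lists, the first from the alias table and the others by \eqref{eq.thin}. The cost is $\cO(d+d\sum_ib_i+TG\log d)$, where $G=C(\sigma\|\theta\|^2+\sigma\|\theta'\|^2+\|u\|^3)$. We have
\[
\|TG\|_2\le\|T\|_4\|G\|_4=\cO\big((1+\Lb/\eps^2)\,R\,(\|\theta\|^2+\sqrt d)\big).
\]
By \eqref{eq.change} and the Cauchy--Schwarz inequality under $\pi$, the term $TG\log d$ contributes $\cO((R+R^2/\eps^2)\,d\log d)$ on average. This proves the operation count.

\medskip\noindent\underline{MH-SS.} The norm bounds in Theorem 2 of \citet{prado}, and the bounds in their Corollary 2, lie between constant multiples of $c_i\|u\|\|\theta\|^k$ and $c_i\|u\|(\|\theta\|+\|u\|)^k$. The upper bound on $B_{\mathrm{SS}}$ follows from the moments above.

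For the lower bound, use Assumption \ref{ass}(ii) and Markov's inequality. The probability that at least half of the coordinates of $\theta$ in the chosen basis have modulus at most $\rho_0$ is at most $\alpha_0/2$. Hence
\begin{equation}
\label{eq.norm}
\pi\big(\|\theta\|\ge\rho_0\sqrt{d/2}\big)\ge1-\alpha_0/2\ge1/2 .
\end{equation}
As $u$ is independent of $\theta$ and $\E\|u\|\asymp1$, we get $B_{\mathrm{SS}}=\Theta(Cd^{k/2})$. \qed

\subsection{Proof of Theorem \ref{thm.lower}}

\subsubsection{Preliminaries}

Write $\pi\otimes P$ for the law of two successive states when the first has law $\pi$.

\begin{lemma}
\label{lem.flow}
If $P$ is reversible for $\pi$ and $\widetilde P$ is reversible for the measure $e^g\pi$, then
\[
\E_{\pi\otimes P}\big[1-e^{-|g(\theta')-g(\theta)|}\big]\le4\,\E_\pi\|P(\theta,\cdot)-\widetilde P(\theta,\cdot)\|_{\mathrm{TV}} .
\]
\end{lemma}

\begin{proof}
Let $f$ and $\widetilde f$ be the densities of $\pi\otimes P$ and $\pi\otimes\widetilde P$ with respect to a common symmetric finite measure. Then $f$ is symmetric. The values $\widetilde f(\theta,\theta')$ and $\widetilde f(\theta',\theta)$ are $x$ and $rx$ in some order, where $r=e^{-|g(\theta')-g(\theta)|}$. Since
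\[
(1-r)f\le|f-rx|+r|x-f|\le|f-rx|+|f-x|,
\]
integration bounds the left-hand side of the lemma by $2\int|f-\widetilde f|$. This equals the right-hand side.
\end{proof}

Let $\psi(x)=\int_0^x|y|^k\,dy/k!$. Set $\xi_i(\theta)=e_i^\top\theta$ in case (R) and $\xi_i(\theta)=\|\theta\|$ in case (G). The remainders $\pm c_i\psi\circ\xi_i$ are admissible. This is immediate except in case (G) with $k=2$, where it uses the fact that the Hessian of $\|\theta\|^3/3$ is $2$-Lipschitz \citep{nesterov}. Put
\[
\delta_i=|\psi(\xi_i(\theta'))-\psi(\xi_i(\theta))|.
\]

\begin{lemma}
\label{lem.ball}
Under Assumption \ref{ass}(ii) there is $\eta=\eta(\lambda,\alpha_0,\rho_0)>0$ such that, if $P\succeq\kappa\Prw$, then for each $i$,
\[
(\pi\otimes P)\big(\delta_i\ge\eta m^k/\sqrt d\big)\ge\kappa\alpha_0/4 .
\]
\end{lemma}

\begin{proof}
The event excludes the diagonal, so it is enough to treat $P=\Prw$ and $\kappa=1$. Let $\theta\sim\pi$ and let $\theta'$ be the proposal. By Assumption \ref{ass}(ii) or \eqref{eq.norm}, the inequality $|\xi_i(\theta)|\ge\rho_0m/\sqrt2$ fails with probability at most $\alpha_0/2$.

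Given $\theta$, the variable $\xi_i(\theta')/\sigma$ has density at most one. In case (R) it is normal with unit variance. In case (G) it is noncentral chi, which is a Poisson mixture of central chi laws, and Stirling's lower bound shows that each of these has density at most $\sqrt{e/\pi}<1$. So the inequality $|\xi_i(\theta')-\xi_i(\theta)|\ge\alpha_0\sigma/8$ fails with probability at most $\alpha_0/4$.

With probability at least $\alpha_0/4$, both inequalities hold and the proposal is accepted. The interval between $\xi_i(\theta)$ and $\xi_i(\theta')$ then contains a subinterval of length $\min(\alpha_0\lambda/8,\rho_0/3)/\sqrt d$ on which $|y|\ge\rho_0m/3$. Integrating $|y|^k/k!$ over this subinterval gives the claim.
\end{proof}

\subsubsection{Proof of the theorem itself}

\underline{Part 1.} Let $o_i$ be the stationary probability that observation $i$ is read, so that $\E B\ge\sum_io_i$. Replace $E_i$ by $\pm c_i\psi\circ\xi_i$, leave the other remainders unchanged, and call the resulting kernels $P_\pm$. They are reversible for $e^{g_\pm}\pi$, where $g_\pm=\pm c_i\psi\circ\xi_i-E_i$. Runs with the same randomness agree unless $i$ is read, so
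\[
\E_\pi\|P(\theta,\cdot)-P_\pm(\theta,\cdot)\|_{\mathrm{TV}}\le o_i.
\]
The absolute increments of $g_+$ and $g_-$ between $\theta$ and $\theta'$ sum to at least $2c_i\delta_i$. Apply Lemma \ref{lem.flow} to both signs and use the subadditivity of $x\mapsto1-e^{-x}$:
\[
8o_i\ge\E_{\pi\otimes P}\big[1-e^{-2c_i\delta_i}\big]\ge\tfrac45\,\E_{\pi\otimes P}\min(1,c_i\delta_i).
\]
By Lemma \ref{lem.ball} and the condition $c_im^k\le\sqrt d$,
\[
o_i\ge\frac{\kappa\alpha_0\min(1,\eta)}{40}\,\frac{c_im^k}{\sqrt d}.
\]
Summing over $i$ proves Part 1.

\medskip\noindent\underline{Part 2.} As in \citet{zhang}, we reduce to distinguishing two populations. Take the prior $\Normal(0,I)$, $\widehat\ell_i=0$ and $c_i=C/n$, where $C=R\sqrt d/m^k$. In case (R), take all $e_i$ equal. Then all $\xi_i$ equal one function $\xi$. Let $E_i=s_ic_i\psi\circ\xi$ with signs $s_i=\pm1$.

Consider two populations of $n$ signs, with means $0$ and $\overline s\in[1/(2R),1/R]$. They exist for even $n\ge4R$. Let $P_0$ and $P_1$ be the kernels of the algorithm averaged over a uniformly random arrangement of each population. Then $P_0$ is reversible for $\pi=\Normal(0,I)$ and $P_0\succeq\kappa\Prw$, while $P_1$ is reversible for $\exp(\overline sC\psi\circ\xi)\,\pi$. Since $\overline sCm^k/\sqrt d\ge1/2$, Lemmas \ref{lem.flow} and \ref{lem.ball} give
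\begin{equation}
\label{eq.far}
\E_\pi\|P_0(\theta,\cdot)-P_1(\theta,\cdot)\|_{\mathrm{TV}}\ge4\zeta,\qquad\text{where }\zeta=\frac{\kappa\alpha_0(1-e^{-\eta/2})}{64}.
\end{equation}

Let $J=\lfloor\zeta^2R^2\rfloor$ and $n\ge J^2/\zeta$. Whichever indices the algorithm chooses, the signs of newly read observations form a sample without replacement. For each population, the first $J$ signs are within $J^2/(2n)$ in total variation of a sample with replacement. The $\chi^2$ divergence of the biased sample with replacement from the unbiased one is $(1+\overline s^2)^J-1\le2\zeta^2$, so their total variation distance is at most $\zeta$.

The first $J$ signs from the two populations can thus be coupled to agree with probability at least $1-2\zeta$. When they agree and the run on the balanced population has $B\le J$, runs with the same internal randomness have the same output. By \eqref{eq.far}, the balanced population has $\mathbb P(B>J)\ge2\zeta$, and hence $\E B\ge2\zeta^3R^2$. This is an average over arrangements, so it holds for at least one of them. \qed

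\subsection{Proof of Proposition \ref{prop.other}}

The $b_i$ are symmetric in $(\theta,\theta')$, and \eqref{eq.reg} gives $|\Delta_i|\le b_i/T$. So no clipping occurs and $\overline\varrho$ is the MH ratio. As in the proof of Proposition \ref{prop.db}, the acceptance probability satisfies $\overline\alpha(\theta,\theta')=\overline\varrho\,\overline\alpha(\theta',\theta)$, which is detailed balance. The first inequality of \eqref{eq.H}, with terms having $b_i=0$ omitted, gives $H\le b/T^2$. By \eqref{eq.overlap}, $\overline\alpha\ge O\amh\ge(1-\sqrt b/T)\amh$. The cost follows from three applications of \eqref{eq.thin} with $\beta=k+1$ and $\tau=T\sigma$. \qed

\end{document}
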